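# Tied Bottlenecks Determine the Location and the Order of Double Descent Peaks

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Sonthalia showed by example that the peak in the risk of least squares can move into the under-parameterized regime, and they asked for a general theory that reaches deep models. We give such a theory for divergent peaks. It covers every data matrix whose blocks are polynomials in independent Gaussian matrices along a feed-forward graph. The estimator diverges exactly when this matrix has more than one narrowest factorization. The tied factorizations form a lattice, whose Loewy length $\ell$ fixes the shape of the peak. At distance $t$ from an isolated peak and with ridge $\lambda$, the risk has order $(t+\lambda^{1/(\ell+1)})^{-\ell}$, provided the population covariance is well conditioned on its range. No alignment of the labels can create or move such a peak. A special case determines the singularity exponent at the origin of every centered matrix-valued semicircular law.

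## 1 Introduction

This paper determines where the risk of least squares diverges, and how fast, for a large class of Gaussian models. In the usual picture of double descent [2, 3] there is one peak. It sits at $c=1$, where $c$ is the ratio of parameters to data points. It is a simple pole, and a ridge penalty $\lambda$ cuts it off at height $\lambda^{-1/2}$.

Li and Sonthalia [1] gave two models whose peak lies at $c<1$. They attribute its position to two things: the Stieltjes transform of the spectrum at zero, viewed as a function of $c$, and the alignment of the labels with the singular vectors. They also observe that the norm of the estimator can peak when the risk does not. *What is missing is a rule that reads the peaks off the model.* For a given model one can write matrix equations for the Stieltjes transform, but these equations degenerate at the very points of interest.

**Contributions.** We give such a rule for polynomials in Gaussian matrices. This class contains mixtures with non-commuting block covariances, groups of dependent data points, deep linear features with shared weights, and the Gaussian equivalents of deep random features.

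- **Location.** Factor the data matrix through as few dimensions as possible. The estimator diverges if and only if there is more than one way to do so (Theorem 1).
- **Order.** An integer $\ell$ counts how many of these ties occur in series. The pole has order $\ell$, and its height under a ridge penalty is of order $\lambda^{-\ell/(\ell+1)}$ (Theorems 1 and 2). Every order occurs at every rational $c<1$.
- **Alignment and norm.** Alignment cannot create a divergent peak (Corollary 1). The norm can diverge without the risk only if the population covariance is itself at a tie (Theorem 3).
- **Random matrices.** We find the exponent at zero of $\sum_e A_e\otimes s_e$ for free semicircular $s_e$ and arbitrary self-adjoint $A_e$ (Corollary 2).

**Organization.** Section 2 reviews earlier results. Section 3 defines bottlenecks and the integer $\ell$. Section 4 states the main theorems, and Section 5 applies them to one-layer designs. The proofs are in Appendix A.

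## 2 Prior Work on the Location and Order of Peaks

For an isotropic Gaussian $d\times n$ matrix and unit label noise, the variance of the minimum norm estimator is asymptotically $\min(n,d)/|n-d|$ [3]. Further peaks can come from random features [4, 5], from designed coordinates [6], or from groups of data on separated scales [7]. Three lines of work are closest to ours.

1. Huang, Ye, Laha and Austern [8] locate peaks for heterogeneous and dependent Gaussian data by means of bipartite matchings. They assume that the covariances share an eigenbasis, which reduces the model to independent entries.
2. Krüger and Renfrew [9] find the singularity of the spectral density at zero for independent entries with a block variance profile. Kolupaiev [10] treats staircase profiles.
3. For $\sum_e A_e\otimes s_e$, Kargin characterizes the absence of a singularity [11] and treats the case of two coefficients [12].

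For general polynomials in semicircular variables, the exponent is known to be rational [14]. To our knowledge, its value was not known even for linear polynomials with three arbitrary coefficients.

**Table 1.** Results on the spectrum near zero.

| Model | What is determined | Reference |
|---|---|---|
| Isotropic data mixed with one direction | Risk curve | [1] |
| Commuting covariances | Possible peak locations | [8] |
| Block variance profile | Exponent | [9, 10] |
| Linear, two coefficients | Exponent | [12] |
| One product of Gaussian matrices | Exponent | [13] |
| Any feed-forward Gaussian polynomial | Location, exponent, joint dependence on $t$ and $\lambda$ | This paper |

**Tools from earlier work.** The rank formula in Theorem 1 is essentially due to Crawley-Boevey [15]; see also [16]. Stability and balanced metrics for quiver representations are due to King [17]. Rescaling a semistable representation along a filtration, in a harmonic gauge, appears in [18]. The link between the Dyson equation and operator scaling is used in [11, 19]. Lemma 3 extends a lower bound for linear Gaussian matrices from [20, 21], and Lemma 2 is an instance of the homotopy invariance of Gromov and Shubin [22].

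## 3 Bottlenecks Govern the Spectrum Near Zero

Fix a finite directed graph without directed cycles. Parallel arrows are allowed. Each vertex $v$ has a *width* $\alpha_v>0$ and a dimension $n_v=\lfloor\alpha_vN\rfloor$. Each arrow $e:v\to w$ carries an independent matrix $Z_e\in\mathbb R^{n_w\times n_v}$ with i.i.d. $\mathcal N(0,1/N)$ entries.

**Definition 1.** A **polynomial matrix** $X$ is a finite matrix whose rows and columns are labelled by vertices. Its $(i,j)$ entry is a formal real combination of paths from the label of column $j$ to the label of row $i$. Substituting $Z_e$ for each arrow, and the identity for paths of length zero, gives a random block matrix, also denoted $X$.

Let $\sigma_i$ be the nonzero singular values of $X$, and let $\sigma_{\min}$ be the smallest. The ridge estimator is $\hat\beta=(XX^T+\lambda)^\dagger Xy$. For standard normal labels, $\mathbb E_y\|\hat\beta\|^2/N$ equals
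$$
G_N(\alpha,\lambda)=\frac1N\sum_i\frac{\sigma_i^2}{(\sigma_i^2+\lambda)^2}.
$$
At $\lambda=0$ this is, up to normalization, the Stieltjes transform at zero singled out in [1].

It is standard that, almost surely, $\|X\|$ stays bounded and the eigenvalue counting measure of $X^TX$, divided by $N$, converges to a deterministic limit [23]. Let $\nu_\alpha$ be the restriction of this limit to $(0,\infty)$.

**Definition 2.** A **bottleneck** is a factorization $X=X'X''$ into polynomial matrices. Its **width** is the sum of $\alpha_v$ over the row labels of $X''$. We say that $X_1'X_1''$ comes before $X_2'X_2''$ if $X_2''=UX_1''$ for some polynomial matrix $U$. Two bottlenecks are identified if each comes before the other.

Lemma 1 shows that the narrowest bottlenecks form a modular lattice of finite height.

**Definition 3.** Start at the first narrowest bottleneck. In one step, move to the least upper bound of all its immediate successors in this lattice. The **order** $\ell(\alpha)$ is the number of steps needed to reach the last one.

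This number is the Loewy length of the lattice. It is zero exactly when the narrowest bottleneck is unique. Ties in series add up, since a chain of $m$ bottlenecks gives $\ell=m-1$. Ties in parallel do not: a block diagonal matrix with independent square Gaussian blocks has $\ell=1$.

**Example.** Take the mixture of [1] with equal weights, and replace its fixed direction by a $k$-dimensional subspace:
$$
X=[\,Z_1\ \ Z_3Z_2\,],\qquad Z_1\in\mathbb R^{d\times n},\quad Z_2\in\mathbb R^{k\times n},\quad Z_3\in\mathbb R^{d\times k}.
$$
The factorizations $X\cdot I$, $\ [Z_1\ \ Z_3]\cdot\mathrm{diag}(I,Z_2)$ and $I\cdot X$ form a chain, with inner dimensions $2n$, $n+k$ and $d$. Comparing coefficients of the two paths shows that no other factorization can be narrowest.

If $k<d/2$, there are ties of order one at $n=k$ and at $n=d-k$. The second has $c=d/(2d-2k)<1$, which tends to the value $1/2$ found in [1] as $k/d\to0$. If $k=d/2$, the two ties merge and $\ell=2$.

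## 4 A Tie Between Bottlenecks Is a Peak

Constants in $\lesssim$ and $\asymp$ depend only on the graph, the polynomial matrix and $\alpha$. Bounds on random quantities hold almost surely for all large $N$, with the other parameters fixed first.

### 4.1 Model Assumptions

Theorems 1 and 2 hold for every polynomial matrix. To speak of risk, we also need a sampling model.

**Assumption 1.** There is a source vertex $o$ that labels all $q$ columns of $X$ and none of its rows. The targets are $y=X^T\beta+\xi$, where $\|\beta\|^2\le N$ and $\xi$ is independent standard normal noise.

The data then consist of $n_o$ groups of $q$ points. Each group is built from one column of each matrix $Z_e$ leaving $o$. The remaining matrices act as fixed random weights.

Write $X_{ij}=\sum_{e\text{ leaving }o}Y_{i,(j,e)}Z_e$, which defines a polynomial matrix $Y$ in the weights. A uniformly chosen point of a fresh group has covariance $\Sigma=YY^T/(qN)$. The excess risk is
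$$
\mathcal R=\mathbb E_\xi\big[(\hat\beta-\beta)^T\Sigma(\hat\beta-\beta)\big].
$$

**Assumption 2.** The matrix $Y$ has a unique narrowest bottleneck.

By Theorem 1, this says that the nonzero eigenvalues of $N\Sigma$ stay away from zero. It holds for all widths outside finitely many hyperplanes. It holds for all widths if there are no weights, or if each row block contains its own independent noise term.

### 4.2 Peak Location and Order

**Theorem 1 (Peak Location and Height).** *Let $X$ be a polynomial matrix and let $\ell=\ell(\alpha)$. Then $\operatorname{rank}(X)/N$ converges almost surely to the width of a narrowest bottleneck. Moreover:*

1. *If $\ell=0$, then $\sigma_{\min}\gtrsim1$, and hence $G_N(\alpha,\lambda)\lesssim1$ for all $\lambda\ge0$. The constants are uniform over widths near $\alpha$.*
2. *If $\ell\ge1$, then $G_N(\alpha,0)\to\infty$, and for all small $x,\lambda>0$,*
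$$
\nu_\alpha((0,x])\asymp x^{1/(\ell+1)},\qquad G_N(\alpha,\lambda)\asymp\lambda^{-\ell/(\ell+1)}.
$$

*The widths with $\ell\ge1$ lie in finitely many hyperplanes with integer coefficients.*

The next theorem follows the curve into the peak. Changing the width of a source covers the data scaling regime of [1]. Changing the width of a sink covers its parameter scaling regime.

**Theorem 2 (Peak Shape).** *Let $\ell=\ell(\alpha)\ge1$. Obtain $\alpha(t)$ by increasing, or by decreasing, the width of one source or one sink by $t$. Suppose that $\ell(\alpha(t))=0$ for all small $t>0$. Then for all small $t,\lambda\ge0$, not both zero,*
$$
G_N(\alpha(t),\lambda)\asymp\big(t+\lambda^{1/(\ell+1)}\big)^{-\ell}.
$$
*For $t>0$ we also have $\sigma_{\min}^2\asymp t^{\ell+1}$.*

*Sketch.* We replace $X$ by a linear matrix built from a finite-dimensional representation of the graph. A Fock space identity gives this matrix a spectral gap whenever King's moment map deviates from its balanced value with a definite sign. In the other direction, the Dyson equation turns out to be a perturbation of King's balancing equation. Both bounds then reduce to one fact: balancing up to error $\varepsilon$ costs a change of basis with condition number of order $\varepsilon^{-(\ell-1)/2}$. $\square$

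**Relation to the classical peak.** Consider the Gaussian equivalent of a deep random feature model [4, 24], given by $X_k=a_kZ_kX_{k-1}+b_k\tilde Z_k$ with $b_k\ne0$ in the last layer. The last noise term forces every bottleneck to contain the sample vertex or the output vertex. Hence there is one pole, it is simple, and it lies at $c=1$, whatever the depth.

For a plain product $Z_L\cdots Z_1$, the order is one less than the number of layers of minimal width, counting both ends. This recovers the exponent in [13].

### 4.3 Alignment Cannot Create or Move a Divergent Peak

**Corollary 1 (Worst Alignment).** *Let $J$ be the maximum of $\|\hat\beta\|^2/N$ over all label vectors with $\|y\|^2\le N$, which may depend on $X$. If $\ell(\alpha)=0$, then $J\lesssim1$ for all $\lambda\ge0$. In the setting of Theorem 2,*
$$
J\asymp\big(t+\lambda^{1/(\ell+1)}\big)^{-(\ell+1)}.
$$

Thus the two causes proposed in [1] play different roles. Bottlenecks fix the places where divergence is possible. The worst alignment raises the order there by exactly one.

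### 4.4 When a Divergent Norm Implies a Divergent Risk

**Theorem 3 (Risk).** *Under Assumption 1, $\mathcal R\lesssim1+G_N$. Under Assumptions 1 and 2, also $\mathcal R\gtrsim G_N$. Both bounds are uniform in $\lambda\ge0$ and over widths near $\alpha$. So under both assumptions, the conclusions of Theorems 1 and 2 about $G_N$ hold for $\mathcal R$.*

Assumption 2 cannot be dropped. Let $X=Z_2Z_1$, with $Z_2$ square and more data points than features. The hidden layer and the output are tied, so the norm of the unregularized estimator diverges. Its predictions are those of ordinary least squares on $Z_1$, whose risk is bounded.

## 5 Under-Parameterized Peaks of Every Order

Consider two vertices of widths $\tau$ and $1$, joined by parallel arrows, and let
$$
X=\sum_eA_e\otimes Z_e,\qquad A_e\in\mathbb R^{p\times q}.
$$
This allows an arbitrary covariance between the $p$ feature blocks of the $q$ points in a group. Here $c=p/(q\tau)$, and Assumption 2 holds. For a subspace $\mathcal E\subseteq\mathbb R^q$, put $A(\mathcal E)=\sum_eA_e\mathcal E$.

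**Proposition 1 (One-Layer Designs).** *The narrowest bottlenecks correspond to the subspaces $\mathcal E$ that minimize $\dim A(\mathcal E)-\tau\dim\mathcal E$, ordered by inclusion. Ties occur for finitely many $\tau$. If $A(\mathbb R^q)=\mathbb R^p$, then there is a divergent peak with $c<1$ if and only if*
$$
\frac{\dim A(\mathcal E)}p<\frac{\dim\mathcal E}q\quad\text{for some }\mathcal E.
$$

**Mixtures.** Let the points of a group be independent, with covariances $\Sigma_j\otimes I/N$. We then minimize $\operatorname{rank}(\sum_{j\in \mathcal J}\Sigma_j)-\tau|\mathcal J|$ over subsets $\mathcal J$. Take $p=\ell$. For each $i\le\ell$, let $k$ of the $\Sigma_j$ have range $\mathbb R^i$, and let the rest vanish. There is a single pole, at $c=k\ell/q$, and it has order $\ell$. The case $\ell=1$ is the mixture of [1] with its fixed direction set to zero.

**Isotropic points.** Let the $j$th point of a group be $(z_0,z_j)$, so that half of the features are shared. Every point is isotropic. The only candidates for $\mathcal E$ are $0$, $\mathbf 1^\perp$ and $\mathbb R^q$. For $q\ge3$ there are simple poles at $c=2-2/q$ and at $c=2/q<1$.

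**The zero pattern does not determine the order.** For $X=I\otimes Z_1+A\otimes Z_2$ and $\tau=1$, the minimizers are the invariant subspaces of $A$. So $\ell$ is the size of the largest Jordan block of $A$. The matrix $A=\left(\begin{smallmatrix}1&1\\0&a\end{smallmatrix}\right)$ gives a double pole for $a=1$ and a simple pole for every other $a$.

**Corollary 2 (Matrix Semicircles).** *Let $A_1,\dots,A_r$ be real symmetric matrices, and let $m$ be the law of $\sum_eA_e\otimes s_e$ for free standard semicircular $s_e$. Let $\ell$ be the Loewy length of the lattice of minimizers of $\dim A(\mathcal E)-\dim\mathcal E$. If $\ell=0$, then $m$ gives no mass to some punctured neighborhood of zero. Otherwise, for small $x$,*
$$
m([-x,x]\setminus\{0\})\asymp x^{2/(\ell+1)}.
$$

Complex Hermitian coefficients are covered by viewing them as real symmetric matrices of twice the size. This does not change $m$.

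## 6 Conclusion

For feed-forward Gaussian models, a divergent peak is a tie between narrowest bottlenecks. The classical peak is the tie between the input and the output. Other ties give peaks elsewhere, including the under-parameterized regime, and ties in series give poles of higher order.

The estimates hold up to constant factors and are taken after $N\to\infty$. They do not classify finite maxima at a fixed ridge, such as the first example of [1]. They also do not cover graphs with cycles, or nonlinear networks other than through their Gaussian equivalents. Whether the same exponents govern trained networks remains open.

## References

[1] X. Li, R. Sonthalia. Least squares regression can exhibit under-parameterized double descent. NeurIPS, 2024. arXiv:2305.14689.

[2] M. Belkin, D. Hsu, S. Ma, S. Mandal. Reconciling modern machine-learning practice and the classical bias–variance trade-off. PNAS, 2019.

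[3] T. Hastie, A. Montanari, S. Rosset, R. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. Ann. Statist., 2022.

[4] S. Mei, A. Montanari. The generalization error of random features regression. Comm. Pure Appl. Math., 2022.

[5] B. Adlam, J. Pennington. The neural tangent kernel in high dimensions. ICML, 2020.

[6] L. Chen, Y. Min, M. Belkin, A. Karbasi. Multiple descent: design your own generalization curve. NeurIPS, 2021.

[7] M.-A. Moisescu-Pareja, E. Dohmatob. New multiple descent phenomena induced by heterogeneous data. arXiv:2610.38002.

[8] K. H. Huang, H. Ye, S. Laha, M. Austern. The zero pattern of a design matrix drives multiple descent in over-parameterized regression. arXiv:2607.24041.

[9] T. Krüger, D. Renfrew. Singularity degree of structured random matrices. arXiv:2108.08811.

[10] O. Kolupaiev. Anomalous singularity of the solution of the vector Dyson equation in the critical case. arXiv:2108.08684.

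[11] V. Kargin. An algebraic characterization of non-singular matrix semicircles. arXiv:2604.23089.

[12] V. Kargin. Binary matrix semicircles and the poles of inverse matrix pencils. arXiv:2607.26222.

[13] Z. Burda, A. Jarosz, G. Livan, M. Nowak, A. Swiech. Eigenvalues and singular values of products of rectangular Gaussian random matrices. Phys. Rev. E, 2010.

[14] D. Shlyakhtenko, P. Skoufranis. Freely independent random variables with non-atomic distributions. Trans. AMS, 2015.

[15] W. Crawley-Boevey. On homomorphisms from a fixed representation to a general representation of a quiver. Trans. AMS, 1996.

[16] T. Mai, R. Speicher, S. Yin. The free field: realization via unbounded operators and Atiyah property. J. Funct. Anal., 2023.

[17] A. King. Moduli of representations of finite dimensional algebras. Quart. J. Math., 1994.

[18] F. Haiden, L. Katzarkov, M. Kontsevich, P. Pandit. Semistability, modular lattices, and iterated logarithms. J. Differential Geom., 2023.

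[19] T. Mai, R. Speicher. Fuglede–Kadison determinants of matrix-valued semicircular elements. Preprint, 2024.

[20] U. Haagerup, S. Thorbjørnsen. Random matrices and K-theory for exact C\*-algebras. Doc. Math., 1999.

[21] A. Bandeira, M. Boedihardjo, R. van Handel. Matrix concentration inequalities and free probability. Invent. Math., 2023.

[22] M. Gromov, M. Shubin. Von Neumann spectra near zero. Geom. Funct. Anal., 1991.

[23] J. Mingo, R. Speicher. *Free Probability and Random Matrices.* Springer, 2017.

[24] D. Schröder, H. Cui, D. Dmitriev, B. Loureiro. Deterministic equivalent and error universality of deep random features learning. ICML, 2023.

[25] M. Auslander, I. Reiten, S. Smalø. *Representation Theory of Artin Algebras.* Cambridge, 1995.

## Appendix A: Proofs

For a matrix $L$, let $F_L(x)$ be $1/N$ times the number of eigenvalues of $L^TL$ in $[0,x]$. An arrow $e$ runs from $v$ to $w$ unless stated otherwise.

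### A.1 Proofs of Theorems 1 and 2

#### Step 1: Translate bottlenecks into subrepresentations

A *representation* $M$ consists of finite-dimensional real spaces $M_v$ and linear maps $M_e:M_v\to M_w$. A *morphism* $g:M\to B$ is a family of linear maps with $g_wM_e=B_eg_v$. Put $\dim M=\sum_v\dim M_v$, and define the *weight* by
$$
\theta_v=\alpha_v-\sum_{e:v\to w}\alpha_w,\qquad\theta(M)=\sum_v\theta_v\dim M_v.
$$
The linear map $\alpha\mapsto\theta$ is unitriangular, hence invertible.

Call $T$ *semistable* if $\theta(T)=0$ and all its subrepresentations have nonnegative weight. Call it *stable* if, in addition, it is nonzero and all its proper nonzero subrepresentations have positive weight. A direct sum of stable representations is *polystable*.

The semistable representations form an abelian category of finite length, whose simple objects are the stable ones [17]. Indeed, the image of a morphism between them is both a subrepresentation and a quotient, so it has weight zero. The *socle* of $T$ is the sum of its stable subrepresentations. The socle series $0=T^0\subset\dots\subset T^\ell=T$ is defined by letting $T^i/T^{i-1}$ be the socle of $T/T^{i-1}$. Its length is the Loewy length. The dual series of radicals has the same length, so reversing the lattice does not change $\ell$.

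Let $P_v$ be the space of polynomial rows with label $v$ and the same column labels as $X$. Arrows act by left multiplication, which makes $P$ a free representation. For a polynomial matrix $U$ with these column labels, let $\langle U\rangle\subseteq P$ be generated by its rows. We say that $X$ *presents* $M=P/\langle X\rangle$.

**Lemma 1.** *Narrowest bottlenecks correspond, with the order reversed, to the subrepresentations of $M$ of minimal weight. These are closed under sums and intersections. If $S_-$ is the smallest and $S_+$ the largest, then $T=S_+/S_-$ is semistable with Loewy length $\ell(\alpha)$.*

*Proof.* The free representation on one generator at $v$ has a basis of paths starting at $v$. Its weight telescopes to $\alpha_v$. Subrepresentations of free representations are free, because path algebras are hereditary [25, Chapter III].

It follows that $\theta(\langle U\rangle)$ is at most the total width of the rows of $U$, since the relations among the rows form a free representation. Equality holds when the rows are free generators, and every subrepresentation of $P$ has such generators. Also, $X=X'U$ for some $X'$ if and only if $\langle X\rangle\subseteq\langle U\rangle$. This gives the correspondence.

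Closure follows from $\theta(S+S')+\theta(S\cap S')=\theta(S)+\theta(S')$. By minimality, $T$ is semistable, and its subrepresentations of weight zero correspond to the minimizers. $\square$

#### Step 2: Linearize

Choose bases for a representation $B$. Define an operator on families of matrices $\phi_v\in\mathbb R^{n_v\times\dim B_v}$ by
$$
(L_B\phi)_e=Z_e\phi_v-\phi_wB_e .
$$
This is a polynomial matrix. It presents $B$, since its rows impose exactly the action of the arrows on the basis vectors. Its number of columns minus its number of rows is $N\theta(B)+O(1)$.

If $g:T\to B$ is an isomorphism, then $(L_T(\phi g))_e=(L_B\phi)_eg_v$. So the singular values of $L_T$ and $L_B$ agree up to the factor
$$
\operatorname{cond}(g)=\max_v\|g_v\|\cdot\max_v\|g_v^{-1}\|.
$$

**Lemma 2.** *If $X$ and $\tilde X$ present isomorphic representations, then $F_X(x)\le F_{\tilde X}(Cx)$ for $0\le x\le1/C$.*

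*Proof.* Express each set of generators in terms of the other. This gives polynomial matrices $A,A',U,U'$ with $\tilde XA=UX$ and $I-A'A=U'X$. All have bounded norm after substitution.

Suppose $\|X\phi\|^2\le x\|\phi\|^2$ on a subspace, with $x$ small. The second identity gives $\|\phi\|\lesssim\|A\phi\|$ there. The first then gives $\|\tilde XA\phi\|^2\lesssim x\|A\phi\|^2$. The min-max principle finishes the proof. $\square$

#### Step 3: Obtain a spectral gap from the moment map

The *moment map* of $B$ is
$$
\mu_v(B)=\sum_{e\text{ into }v}B_eB_e^T-\sum_{e\text{ out of }v}B_e^TB_e .
$$
We identify $\theta$ with the family $(\theta_vI)$, and call $B$ *balanced* if $\mu(B)=\theta$. If $\Pi$ is the orthogonal projection onto a subrepresentation, then
$$
\sum_v\operatorname{tr}(\Pi_v\mu_v(B))=\sum_e\|\Pi_wB_e(I-\Pi_v)\|_F^2. \tag{1}
$$
In particular, balanced representations are semistable. Given an arrow into $w$, apply (1) to the part of $B$ on the vertices reachable from $w$. Since there are no cycles, this gives
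$$
\|B\|^2\lesssim\|\mu(B)\|. \tag{2}
$$

We use the following consequence of [21, Theorem 2.10]. Let $H=H_0+\sum_ig_iH_i$ be a symmetric $m\times m$ matrix, with independent standard normal $g_i$. Let $H_{\rm free}$ be obtained by replacing the $g_i$ with free standard semicircular variables. Put $\sigma^2=\|\sum_iH_i^2\|$, and let $\omega^2$ be the norm of the covariance matrix of the entries. Then, with probability at least $1-e^{-z^2}$, every eigenvalue of $H$ lies within
$$
C\big(\sqrt{\omega\sigma}\,\log^{3/4}m+\omega z\big)
$$
of the spectrum of $H_{\rm free}$.

**Lemma 3.** *Let $\|B\|\lesssim1$ and $\delta>0$. If $\mu(B)-\theta\succeq\delta$, then $L_B^TL_B\succeq\delta^2/C$. If $\mu(B)-\theta\preceq-\delta$, then $L_BL_B^T\succeq\delta^2/C$.*

*Proof.* We may take $\alpha_v=n_v/N$, at the cost of halving $\delta$. We first treat the free model $L_{\rm free}$.

Realize the entry $(i,j)$ of $Z_e$ as $N^{-1/2}(l_{eij}+l_{eij}^*)$, where the $l_{eij}$ are creation operators on a full Fock space $\mathcal F$. These are isometries with orthogonal ranges. Let $l_e$ be the $n_w\times n_v$ array $(N^{-1/2}l_{eij})$, and let $r_e$ be the transposed array. Then $Z_e$ becomes $l_e+r_e^*$.

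The operators mapping into $\mathcal F^{n_v}$ are the $l_e$ with $e$ into $v$ and the $r_e$ with $e$ out of $v$. Each is $\sqrt{\alpha_v}$ times an isometry, and their ranges are orthogonal. Let $\Omega_v$ project onto the complement of these ranges. Put
$$
a_e=l_e\phi_v-\phi_wB_e,\qquad b_e=r_e^*\phi_v,\qquad k_e=l_e^*\phi_w-\phi_vB_e^T,
$$
so that $L_{\rm free}\phi=a+b$. Expanding the squares gives
$$
\|a_e\|^2=\alpha_w\|\phi_v\|^2+\|\phi_wB_e\|^2-\|\phi_vB_e^T\|^2-\|l_e^*\phi_w\|^2+\|k_e\|^2 .
$$
Orthogonality of the ranges gives
$$
\sum_e\big(\|l_e^*\phi_w\|^2+\|b_e\|^2\big)=\sum_v\alpha_v\big(\|\phi_v\|^2-\|\Omega_v\phi_v\|^2\big).
$$
Together,
$$
\|a\|^2-\|b\|^2=\sum_v\langle\phi_v,\phi_v(\mu_v-\theta_v)\rangle+\|k\|^2+\sum_v\alpha_v\|\Omega_v\phi_v\|^2. \tag{3}
$$

In the first case, (3) yields $\delta\|\phi\|^2\le\|a+b\|\|a-b\|\lesssim\|L_{\rm free}\phi\|\|\phi\|$.

In the second case, define $\mathcal D_s\phi=(sa+b,\,k,\,\Omega\phi)$ for $s\in[0,1]$, with the last component taking values in the range of $\Omega$. By (3),
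$$
\delta\|\phi\|^2\le\|b\|^2-s^2\|a\|^2+\|k\|^2+C\|\Omega\phi\|^2\lesssim\|\mathcal D_s\phi\|\|\phi\|.
$$
The map $\mathcal U\phi=(r_e^*\phi_v,\,l_e^*\phi_w,\,\Omega\phi)$ is invertible, and $\mathcal D_0=\mathcal U(I-\mathcal N)$, where
$$
(\mathcal N\phi)_w=\alpha_w^{-1}\sum_{e:v\to w}l_e\phi_vB_e^T .
$$
The operator $\mathcal N$ is nilpotent because the graph has no cycles. So $\mathcal D_0$ is invertible. The lower bound on $\mathcal D_s$ is uniform in $s$, so the method of continuity shows that $\mathcal D_1$ is invertible, with $\|\mathcal D_1^{-1}\|\lesssim1/\delta$. Hence $L_{\rm free}$ has a right inverse of norm $O(1/\delta)$.

It remains to return to Gaussian matrices. Suppose $L_{\rm free}^*L_{\rm free}\succeq s^2>0$, and let
$$
H=\begin{pmatrix}0&L_B^T\\L_B&-sI\end{pmatrix}.
$$
By the Schur complement, $x\neq-s$ lies in the spectrum of $H$ exactly when $x(x+s)$ lies in that of $L_B^TL_B$. The same holds in the free model, so $H_{\rm free}$ has no spectrum in $(-s,s/2]$.

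Here $\sigma=O(1)$ and $\omega=O(N^{-1/2})$. Taking $z=\log N$ in the cited theorem, $H$ has no eigenvalue in $[0,s/4]$ for large $N$. Thus $L_B^TL_B\succeq s^2/4$. The second case follows by applying the same argument to $L_B^T$. $\square$

#### Step 4: Compute the cost of balancing

This step is deterministic and holds for arbitrary real weights $\theta$. Part (a) of the next lemma is King's theorem [17]. We include a proof because we work over $\mathbb R$.

**Lemma 4.** *(a) Every stable representation is isomorphic to a balanced one.*

*(b) If all nonzero subrepresentations of $Q$ have positive weight, then $Q\cong B$ for some $B$ with $\mu(B)\prec\theta$. If all nonzero quotients have negative weight, the same holds with $\mu(B)\succ\theta$.*

*Proof.* (a) For stable $U$, consider
$$
\Phi(g)=\sum_e\|g_wU_eg_v^{-1}\|_F^2-2\sum_v\theta_v\log|\det g_v|.
$$
At a critical point, $gUg^{-1}$ is balanced. The function is invariant under orthogonal maps on the left and under a common scalar. So it suffices to minimize it over $g=e^H$, with $H$ symmetric and of total trace zero.

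In an eigenbasis of $H\neq0$, with eigenvalues $h_i$,
$$
\Phi(e^{sH})=\sum_{e,i,j}(U_e)_{ij}^2\,e^{2s(h_i-h_j)}-2s\sum_v\theta_v\operatorname{tr}H_v .
$$
This is convex in $s$. It tends to infinity if some nonzero entry has $h_i>h_j$. Otherwise the spectral subspaces $S_x$ of $H$ for $(-\infty,x]$ are subrepresentations. Then $-\sum_v\theta_v\operatorname{tr}H_v=\int\theta(S_x)\,dx>0$, so it again tends to infinity. By convexity along rays and compactness of the unit sphere, $\Phi(e^H)>\Phi(I)$ outside a ball. Hence the minimum is attained.

(b) Choose a nonzero subrepresentation $S$ of least slope $s_1=\theta(S)/\dim S$, and of least dimension among these. It is stable for the weights $\theta_v-s_1$. Repeating in the quotient gives a filtration whose factors have slopes $s_1\le s_2\le\cdots$. Under the first hypothesis the first slope is positive, and under the second the last slope is negative.

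Balance each factor for its shifted weights, using (a). Then rescale the factors so that the off-diagonal blocks become small. This makes $\mu-\theta$ arbitrarily close to $-\bigoplus_is_iI$. $\square$

For the rest of this step, let $T$ be semistable with Loewy length $\ell\ge1$. In bases adapted to the socle series, $T=D+E$. Here $D=D_1\oplus\dots\oplus D_\ell$ has polystable, balanced blocks, and $E$ is strictly block upper triangular.

Define $\rho(H)_e=H_wD_e-D_eH_v$. This map preserves block positions. For symmetric $H$ and any perturbation $E'$,
$$
\langle\mu(D+E')-\theta,H\rangle=2\langle\rho(H),E'\rangle+\langle\mu(E'),H\rangle. \tag{4}
$$

Conjugation by $I+H$, with $H$ on the $j$th block superdiagonal, adds $\rho(H)$ to that superdiagonal and leaves the lower ones unchanged. Doing this for $j=1,2,\dots$, we may assume that every block of $E$ is orthogonal to $\operatorname{im}\rho$.

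We also have
$$
\operatorname{dist}(E_{i,i+1}f,\ \operatorname{im}\rho)\gtrsim\|f\|\qquad\text{for all }f\in\operatorname{End}(D_{i+1}). \tag{5}
$$
To see this, suppose $E_{i,i+1}f=\rho(H)$, with $H$ in block $(i,i+1)$. Then $(H,f)$ is a morphism from $D_{i+1}$ to $T/T^{i-1}$. Its image is polystable, so it lies in the socle $T^i/T^{i-1}$. Hence $f=0$. The left side of (5) is therefore a norm on a finite-dimensional space, which proves (5).

**Lemma 5.** *Let $\eta$ be a weight that is nonnegative on all stable factors of $T$ and positive on its stable subrepresentations. For small $t>0$, there is an isomorphism $g:T\to B$ with*
$$
\|B\|\lesssim1,\qquad\operatorname{cond}(g)^2\lesssim t^{1-\ell},\qquad\mu(B)-\theta-t\eta\preceq-t/C.
$$
*If instead $\eta$ is nonpositive on all stable factors and negative on stable quotients, the same holds with $\mu(B)-\theta-t\eta\succeq t/C$.*

*Proof.* Fix a small $a>0$. Rescale the layers so that $E_{i,i+1}$ is multiplied by $\sqrt{ta^i}$. The squared condition number is $O(t^{1-\ell})$, and the remaining blocks of $E$ become $O(t)$. By (4) and the orthogonality to $\operatorname{im}\rho$,
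$$
\mu-\theta-t\eta=tQ+O(t^{3/2}),\qquad Q=\sum_ia^i\mu(E_{i,i+1})-\eta .
$$
The matrix $Q$ is symmetric and block diagonal.

Now conjugate by $e^{tH}$, with $H$ symmetric and block diagonal. By (4), this adds $2t\rho^*\rho H+O(t^{3/2})$, where $\rho$ is restricted to such $H$. A suitable $H$ therefore replaces $Q$ by its orthogonal projection $\bar Q$ onto $\ker\rho$. This kernel consists of the symmetric endomorphisms of the layers.

Let $\Pi$ project onto an eigenspace of $\bar Q$ in layer $i$. Then $\Pi$ is itself an endomorphism of $D_i$. Omitting blocks that do not exist, we get
$$
\langle\bar Q,\Pi\rangle=\langle Q,\Pi\rangle=a^i\|\Pi E_{i,i+1}\|_F^2-a^{i-1}\|E_{i-1,i}\Pi\|_F^2-\eta(\operatorname{im}\Pi).
$$
This is at most $Ca^i-a^{i-1}/C$, with $C$ independent of $a$. For $i\ge2$ we use (5), and for $i=1$ we use the positivity of $\eta$ on the socle. So $\bar Q\prec0$ when $a$ is small, which proves the first claim.

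For the second claim, transpose all maps and reverse the graph. This exchanges subrepresentations with quotients and changes the sign of $\mu$. Apply the first claim with $-\theta$ and $-\eta$. $\square$

The next lemma shows that this condition number cannot be improved.

**Lemma 6.** *If $\varepsilon>0$ and $g:T\to B$ is an isomorphism with $\|\mu(B)-\theta\|\le\varepsilon$, then $\operatorname{cond}(g)^2\gtrsim\varepsilon^{1-\ell}$.*

*Proof.* Otherwise there is a sequence with $\operatorname{cond}(g)^2\varepsilon^{\ell-1}\to0$. Since $\operatorname{cond}(g)\ge1$, we have $\ell\ge2$ and $\varepsilon\to0$.

After an orthogonal change of basis in $B$, both $g$ and $B$ are block upper triangular. By (1), the off-diagonal blocks of $B$ are $O(\sqrt\varepsilon)$. By (2), we may pass to a subsequence along which the diagonal blocks $B_i\cong D_i$ converge. Their limits $B_i^\infty$ are balanced, hence semistable.

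The dimension of a kernel can only increase in a limit. So $\dim\operatorname{Hom}(U,B_i^\infty)\ge\dim\operatorname{Hom}(U,D_i)$ for every stable $U$. The socle of $B_i^\infty$ therefore contains a copy of $D_i$, and comparing dimensions gives $B_i^\infty\cong D_i$.

It follows that the spaces $\operatorname{Hom}(D_i,B_i)$ keep their dimension in the limit, so they converge to $\operatorname{Hom}(D_i,B_i^\infty)$. Thus there are isomorphisms $D_i\to B_i$ that are bounded and have bounded inverses. After conjugating by them, we may assume $B_i=D_i$. This changes $\operatorname{cond}(g)$ and the off-diagonal blocks only by bounded factors.

Put $h=g^{-1}$. Its diagonal blocks $h_i$ are now automorphisms of $D_i$. Block $(i,i+1)$ of the relation $T_eh_v=h_wB_e$ reads
$$
E_{i,i+1}h_{i+1}=h_iB_{i,i+1}+\rho(h_{i,i+1}).
$$
By (5), $\|h_{i+1}\|\lesssim\sqrt\varepsilon\,\|h_i\|$. Therefore
$$
\operatorname{cond}(g)\ge\|h_1\|/\|h_\ell\|\gtrsim\varepsilon^{-(\ell-1)/2},
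$$
a contradiction. $\square$

#### Step 5: Read the Dyson equation as a balancing equation

**Lemma 7.** *Let $T$ be semistable for the weights given by $\alpha$, with Loewy length $\ell\ge1$. Write $L=L_T$. For $0<u\le1$,*
$$
\varepsilon:=\lim_{N\to\infty}\frac1N\operatorname{tr}\,u^2(L^TL+u^2)^{-1}\gtrsim u^{2/(\ell+1)} .
$$

*Proof.* Let
$$
\mathcal G=\begin{pmatrix}u&L\\-L^T&u\end{pmatrix}^{-1}.
$$
It has norm at most $1/u$, and its diagonal blocks are $u(LL^T+u^2)^{-1}$ and $u(L^TL+u^2)^{-1}$.

Let $V_e$ be the expected normalized partial trace, over $\mathbb R^{n_w}$, of the $(e,e)$ block of the first. Let $W_v$ be the expected normalized partial trace, over $\mathbb R^{n_v}$, of the $(v,v)$ block of the second. Both are positive semidefinite matrices on $T_v$. Pass to a subsequence along which they converge.

We apply Gaussian integration by parts to the identity $\mathcal G^{-1}\mathcal G=I$. Contractions of $Z_e$ with $Z_e^T$ produce partial traces. These have variance $O(N^{-2}u^{-4})$ by the Poincaré inequality, so they may be replaced by their means. Contractions of $Z_e$ with $Z_e$ produce boundedly many transposed blocks of $\mathcal G$ divided by $N$, which vanish in norm. With $L_0=\mathbb EL$, we obtain in operator norm
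$$
\mathbb E\mathcal G=\begin{pmatrix}\bigoplus_eI\otimes(u+\alpha_vW_v)&L_0\\-L_0^T&\bigoplus_vI\otimes\big(u+\sum_{e:v\to w}\alpha_wV_e\big)\end{pmatrix}^{-1}+o(1).
$$
Put $K_v=(u+\alpha_vW_v)^{-1}$. Block inversion gives, in the limit,
$$
W_v^{-1}=u+\sum_{e:v\to w}\alpha_wV_e+\sum_{e:v'\to v}T_eK_{v'}T_e^T,\qquad V_e=K_v-K_vT_e^TW_wT_eK_v. \tag{6}
$$

Since $\theta(T)=0$, the matrix $L$ is asymptotically square. Hence
$$
\varepsilon=u\sum_v\alpha_v\operatorname{tr}W_v=u\sum_e\alpha_w\operatorname{tr}V_e .
$$
Also $\varepsilon\gtrsim u^2$, because $L$ is bounded. We may assume that $\varepsilon$ is smaller than a fixed constant, since otherwise there is nothing to prove.

The definition of $K_v$ gives $\|uK_v^{-1}\|\lesssim\varepsilon$. From $K_v\preceq W_v^{-1}/\alpha_v$ and (6),
$$
\|uK_v\|\lesssim\varepsilon+\sum_{v'\to v}\|uK_{v'}\|.
$$
Induction along the acyclic graph gives $\|uK_v\|\lesssim\varepsilon$. So $g=K^{-1/2}$ satisfies $\operatorname{cond}(g)^2\lesssim\varepsilon^2/u^2$.

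Let $B_e=K_w^{-1/2}T_eK_v^{1/2}$. Substitute the second equation of (6) into the first, use $\alpha_vW_v=K_v^{-1}-u$, and multiply by $K_v^{-1/2}$ on both sides. The result is
$$
\mu_v(B)-\theta_v=\alpha_v\big((I-uK_v)^{-1}-I\big)-uK_v^{-1}-\sum_{e:v\to w}B_e^T\,uK_w\,B_e .
$$
The right side is $O(\varepsilon(1+\|B\|^2))$. Since $\varepsilon$ is small, (2) gives $\|B\|\lesssim1$, and so $\|\mu(B)-\theta\|\lesssim\varepsilon$. Lemma 6 now yields $\varepsilon^{1-\ell}\lesssim\varepsilon^2/u^2$, which is the claim. $\square$

#### Step 6: Combine the estimates

Let $M$, $S_\pm$ and $T$ be as in Lemma 1.

**Removing the parts that are not tied.** In adapted bases, $L_M$ is block lower triangular, with diagonal blocks $L_{S_-}$, $L_T$ and $L_{M/S_+}$. All nonzero quotients of $S_-$ have negative weight, and all nonzero subrepresentations of $M/S_+$ have positive weight.

By Lemmas 3 and 4(b), the first block has a bounded left inverse and the third has a bounded right inverse. This holds uniformly for widths near $\alpha$. Row and column operations that are bounded and have bounded inverses therefore remove the off-diagonal blocks. Applying Lemma 2 to $X$ and $L_M$ in both directions, we get
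$$
F_{L_T}(x/C)\le F_X(x)-k_N\le F_{L_T}(Cx),\qquad0\le x\le1/C. \tag{7}
$$
Here $Nk_N$ is the nullity of $L_{M/S_+}$. At the widths $\alpha$, we have $k_N\to\theta(M/S_+)$.

If $\ell=0$, then $T=0$, and (7) proves part 1 of Theorem 1. If $\ell\ge1$, then $\theta(T)=0$ is a nontrivial integer linear equation in $\alpha$. Only finitely many dimension vectors are possible for $T$, which proves the statement about hyperplanes.

From now on let $\ell\ge1$ and $\kappa=1/(\ell+1)$.

**Moving the widths.** Let $\eta$ be the weight associated with a change of widths $\gamma$. Let $f_t$ be the limiting distribution function of $L_T^TL_T$ at the widths $\alpha+t\gamma$, normalized as $F_{L_T}$ is. Changing the widths adds or deletes $O(tN)$ rows and columns. By interlacing,
$$
|f_t(x)-f_0(x)|\lesssim t. \tag{8}
$$
If $\eta$ satisfies either hypothesis of Lemma 5, then Lemmas 3 and 5 show that, at these widths,
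$$
L_T\text{ has full rank, and its least singular value is }\gtrsim t^{(\ell+1)/2}. \tag{9}
$$

**The spectrum at the tie.** Choose $\gamma$ so that $\eta_v=1$ for every $v$. By (9), $f_t(t^{\ell+1}/C)=t\dim T$. With (8), this gives $f_0(x)\lesssim x^\kappa$ for all $x\ge0$.

For the matching lower bound, apply Lemma 7 with $u^2=\lambda$. For any $b\ge1$,
$$
\lambda^\kappa\lesssim\int_0^\infty\frac{\lambda f_0(x)}{(x+\lambda)^2}\,dx\le f_0(b\lambda)+Cb^{\kappa-1}\lambda^\kappa .
$$
Taking $b$ to be a large constant gives $f_0(x)\asymp x^\kappa$ for small $x$. By (7), $\nu_\alpha((0,x])\asymp x^\kappa$.

Since $f_0(0)=0$, the nullity of $X$ is $N\theta(M/S_+)+o(N)$. By (7), this also holds when $\ell=0$. So $\operatorname{rank}(X)/N$ tends to $\theta(P)-\theta(M/S_+)$. This is the weight of the preimage of $S_+$ in $P$, which is the minimal width.

**The directions in Theorem 2.** Increasing the width of a vertex $v$ gives
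$$
\eta(U)=\dim U_v-\sum_{e:v'\to v}\dim U_{v'} .
$$
If $v$ is a source, this is nonnegative. If $v$ is a sink and $U$ is stable, the incoming maps span $U_v$. Otherwise, replacing $U_v$ by their span would give a subrepresentation of negative weight. So $\eta(U)\le0$ in that case. Decreasing the width reverses these signs. In all cases, $\eta$ has one sign on the stable factors of $T$.

For small $t>0$, the minimizers of $\theta+t\eta$ are the minimizers of $\eta$ among the minimizers of $\theta$. By hypothesis there is only one. If $\eta\ge0$ on the factors, it is $S_-$, so $\eta$ is positive on the stable subrepresentations of $T$. If $\eta\le0$ on the factors, it is $S_+$, so $\eta$ is negative on the stable quotients. Thus Lemma 5 applies, and (9) holds.

Write $\nu_t=\nu_{\alpha(t)}$. By (7), (8) and (9),
$$
\sigma_{\min}^2\gtrsim t^{\ell+1},\qquad\nu_t((0,x])\lesssim x^\kappa\ \text{ for all }x,\qquad\nu_t((0,x])\gtrsim x^\kappa\ \text{ for }Ct^{\ell+1}\le x\le1/C. \tag{10}
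$$
At $t=0$ these bounds hold without any hypothesis on a direction.

**Integrating.** Put $r=\lambda+t^{\ell+1}>0$. If $\lambda>0$, weak convergence gives
$$
G_N\to\int\frac{x}{(x+\lambda)^2}\,d\nu_t(x).
$$
If $\lambda=0$, then $t>0$, and the same limit holds because of the gap in (10).

On the support of $\nu_t$ we have $x+\lambda\gtrsim x+r$. So the limit is at most a constant times
$$
\int\frac{d\nu_t(x)}{x+r}=\int_0^\infty\frac{\nu_t((0,x])}{(x+r)^2}\,dx\lesssim r^{\kappa-1}.
$$

For the lower bound, (10) provides a constant $b$ such that $\nu_t((r,br])\gtrsim r^\kappa$ for small $r$. The integrand is $\gtrsim1/r$ on this interval. Hence
$$
G_N\asymp r^{\kappa-1}\asymp\big(t+\lambda^{1/(\ell+1)}\big)^{-\ell}.
$$
The same interval, with $\lambda=0$, gives $\sigma_{\min}^2\lesssim t^{\ell+1}$. This proves Theorem 2.

Taking $t=0$ gives the height in Theorem 1. Finally, $G_N(\alpha,0)\ge G_N(\alpha,\lambda)$ for every $\lambda>0$, so $G_N(\alpha,0)\to\infty$. $\blacksquare$

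### A.2 Proof of Corollary 1

We have $J=\max_i\sigma_i^2/(\sigma_i^2+\lambda)^2$. If $\ell=0$, this is bounded by Theorem 1. In the setting of Theorem 2, (10) gives $J\lesssim1/r$. Step 6 also shows that some $\sigma_i^2$ has order $r$, so $J\gtrsim1/r$. $\blacksquare$

### A.3 Proof of Theorem 3

The squared bias is at most $\|\Sigma\|\|\beta\|^2\lesssim1$. If $u_i$ are the left singular vectors of $X$, the variance is
$$
\sum_i\frac{\sigma_i^2}{(\sigma_i^2+\lambda)^2}\,u_i^T\Sigma u_i .
$$
We always have $u_i^T\Sigma u_i\lesssim1/N$. Each $u_i$ lies in the range of $X$, which is contained in the range of $Y$. Under Assumption 2, part 1 of Theorem 1 applied to $Y$ gives $u_i^T\Sigma u_i\gtrsim1/N$, uniformly for widths near $\alpha$. $\blacksquare$

### A.4 Proof of Proposition 1

Consider subrepresentations of $P$ that contain $\langle X\rangle$ and whose space at the source is $\mathcal E^\perp$. The sink has positive weight, so the lightest of them is generated by $\mathcal E^\perp$ and the rows of $X$. Modulo the part generated by $\mathcal E^\perp$, these rows span a space of dimension $\dim A(\mathcal E)$. The weight is therefore
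$$
\tau(q-\dim\mathcal E)+\dim A(\mathcal E).
$$
Lemma 1 gives the first claim. A tie involves two subspaces of different dimensions, so only finitely many $\tau$ are possible.

The regime $c<1$ is $\tau>p/q$. If $\mathbb R^q$ is a minimizer at $\tau=p/q$, it is the unique minimizer for all lar
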